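\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Lemma,sibling=theorem]{lemma}
\declaretheorem[name=Definition,sibling=theorem,style=definition]{definition}

\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{Approximating the hard-sphere partition function\\ by pruning a Poisson tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hard-sphere model describes a gas of balls that interact only by not overlapping.
Friedrich, G\"obel, Krejca and Pappik proved that its partition function in $d$ dimensions has a polynomial-time randomized approximation for every fugacity $\lambda<\e/2^d$.
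We give a short, self-contained proof of their theorem that uses no Markov chain, no reduction to the hard-core model and no sampler for the Gibbs distribution.

The proof constructs a single coin whose bias is the logarithm of the partition function, up to a known factor.
To flip it, we grow a Poisson tree level by level and discard the branches that can no longer affect the outcome.
This takes constant expected time, and averaging the flips gives a runtime that is nearly quadratic in the volume and in the inverse error.
\end{abstract}

\section{Introduction}

In statistical physics, the simplest model of a continuous gas treats the particles as identical balls that may not overlap.
We consider this \emph{hard-sphere model} in a cube $\V=[0,\ell)^d$, where $\ell\ge 1$ and the dimension $d$ is fixed.
The radius $r$ of the particles is chosen to give them volume~$1$.
A particle centered at $y$ therefore excludes all other centers from the open ball $B(y)$ of radius $2r$ around~$y$, whose volume is $|B(y)|=2^d$.
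At \emph{fugacity} $\lambda>0$, the \emph{partition function} of a Borel set $A\subseteq\V$ is
\[
  Z(A)=1+\sum_{k\ge1}\frac{\lambda^k}{k!}\int_{A^k}
  \mathbf 1\bigl\{\|x^{(i)}-x^{(j)}\|\ge 2r\text{ for all }i\ne j\bigr\}\dd x^{(1)}\cdots\dd x^{(k)} .
\]
A \emph{randomized $\eps$-approximation} of $Z(\V)$ is a random number that lies between $(1-\eps)Z(\V)$ and $(1+\eps)Z(\V)$ with probability at least $3/4$.

Michelen and Perkins~\cite{MP20} showed that the model has no phase transition for $\lambda<\e/2^d$.
Friedrich, G\"obel, Krejca and Pappik~\cite[Theorem~1]{FGKP} then found an algorithm for the same range, in a discrete model of computation.
We reprove their result, with an explicit runtime.

\begin{restatable}{theorem}{mainTheorem}\label{thm:main}
Let $\delta,\eps\in(0,1]$ and suppose that $\lambda\le(1-\delta)\e/2^d$.
Using fair random bits, a randomized $\eps$-approximation of $Z(\V)$ can be computed in time $T(\log T)^{O(1)}$, where
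\[
  T=O\Bigl(\min\bigl\{\e^{12/\delta},\,|\V|^{30/\delta}\bigr\}\,|\V|^2\,\eps^{-2}\Bigr).
\]
In particular, the runtime is polynomial in $|\V|^{1/\delta^2}$ and $1/\eps$.
\end{restatable}

All earlier proofs that we know of first build a sampler for entire configurations and then reduce counting to sampling.
They obtain the sampler in one of three ways.
The first is to pass to the hard-core model on a graph.
The graph in~\cite{FGKP} has exponential size and is handled by spectral independence and comparison of Markov chains.
Later work~\cite{FGKKPa,FGKKPb} uses graphs of polynomial size and invokes rapid mixing of Glauber dynamics up to the tree threshold.
The second is to derive strong spatial mixing from the recursion of~\cite{MP20}, and from this the efficiency of block dynamics~\cite{MP22}, of a perfect sampler~\cite{AGPP} or of birth--death dynamics~\cite{KVZ}.
The third, which we regard as the shortest so far, bounds the spectral gap of birth--death dynamics by a Bochner identity~\cite{KKO,GJMa} and an estimate for the Fourier transform of a ball~\cite{GJMb}, and converts the gap into a mixing time.
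The last two approaches also reach fugacities above $\e/2^d$, which we do not pursue here.

Our proof needs neither the sampler nor the reduction.
It uses the bound on the fugacity in the form
\begin{equation}\label{eq:condition}
  \lambda\,|B(y)\cap\V|\le(1-\delta)\,\e\qquad\text{for all }y\in\V ,
\end{equation}
and it obtains Theorem~\ref{thm:main} by averaging independent flips of the following coin.

\begin{restatable}{lemma}{coinLemma}\label{lem:coin}
If \eqref{eq:condition} holds, then a random bit with mean exactly $\ln Z(\V)/(\lambda|\V|)$ can be generated with $O(\e^{12/\delta})$ real operations in expectation.
\end{restatable}

We now describe where the coin comes from and which of its ingredients are known.

\subsection{Integral recursions and games on trees}

Ratios of partition functions satisfy a recursion of the form $p=\exp(-\lambda\int p)$, see Lemma~\ref{lem:recursion}.
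This recursion, and the fact that it contracts after taking square roots, are due to Michelen and Perkins~\cite{MP20,MP21}, who adapted the method of Weitz~\cite{Weitz} to the continuum.
Expressing the pressure through such ratios by a sweep appears in~\cite{GK,MP22}.
We include proofs of the versions that we use.

The expression $\exp(-\lambda\int p)$ is the probability that a Poisson process has no marked point when points are marked with probability~$p$.
Thus the recursion describes a rule on a random tree: \emph{a node is free if and only if none of its children is free}.
This is the rule behind the leaf removal of Karp and Sipser~\cite{KS} and the normal-play game studied by Holroyd and Martin~\cite{HM}.
On a Poisson Galton--Watson tree, it almost surely determines the root precisely when the mean number of children is at most~$\e$.

Our tree may be infinite.
Generating it up to a sufficiently large depth gives the runtime bound $(|\V|/\eps)^{O(1/\delta)}$, which is too weak for Theorem~\ref{thm:main} because the exponent of $1/\eps$ depends on~$\delta$.
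We therefore expand a node only while all its ancestors are undecided.
An undecided node rarely has two undecided children, so the part of the tree that we keep is almost a path (Lemma~\ref{lem:active}).
To our knowledge, this way of evaluating the recursion is new.

The closest algorithms are the lazy samplers for a single spin of a discrete system, introduced by Anand and Jerrum~\cite{AJ} and applied to counting in~\cite{CCLZ}.
Davies and Tan~\cite{DT} recently gave such a sampler with constant expected runtime for the hard-core model up to the tree threshold.
It corrects a deterministic approximation by sampling terms of a Taylor series.
Their theorem is for fixed maximum degree, whereas the degree of a discretized hard-sphere model grows with the required accuracy.

\subsection{Outlook}

The spectral threshold of~\cite{GJMb} exceeds $\e/2^d$ by a factor that is exponential in~$d$.
It would be interesting to find an equally simple coin for that range.
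We also leave open whether another order of exploration makes the cost in Lemma~\ref{lem:coin} polynomial in~$1/\delta$.

\section{Preliminaries}

We write $y_1$ for the first coordinate of $y\in\R^d$.
Implicit constant factors depend only on~$d$, and exponents do not depend on~$d$.
A \emph{real operation} is an arithmetic operation, a comparison, a memory access or the draw of a uniform number from $[0,1]$.
Real numbers are replaced by short binary expansions in Section~\ref{sec:approximation}.

The one fact about point processes that we rely on is the marking theorem~\cite[Chapter~5]{Kingman}.

\begin{theorem}[marking]\label{thm:marking}
Consider a Poisson process of intensity $\lambda$ on a bounded Borel set~$S$.
Give each of its points $y$ independently a mark from a countable set, where mark $a$ has probability $q_a(y)$, a measurable function of~$y$.
Then the numbers of points with the different marks are independent Poisson variables with means $\lambda\int_S q_a(y)\dd y$.
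\end{theorem}

\section{A recursion for ratios of partition functions}

\begin{definition}[states]\label{def:state}
A \emph{state} is a pair $s=(A,S)$ of Borel sets $S\subseteq A\subseteq\V$.
Its \emph{ratio} is $p(s)=Z(A\setminus S)/Z(A)\in(0,1]$.
For $t\in[0,\ell]$ and $y\in S$, let
\[
  A_t=A\setminus\{z\in S\mid z_1\ge t\}
  \qquad\text{and}\qquad
  s_y=\bigl(A_{y_1},\,A_{y_1}\cap B(y)\bigr).
\]
For a function $f$ from states to $[0,1]$, let $\Phi f(s)=\exp\bigl(-\lambda\int_S f(s_y)\dd y\bigr)$.
\end{definition}

The sets obtained by iterating $s\mapsto s_y$ are cut out by polynomial inequalities in the chosen points, so all integrands below are measurable by Fubini's theorem.

\begin{lemma}\label{lem:recursion}
It holds that $p=\Phi p$.
\end{lemma}

\begin{proof}
Fix $s=(A,S)$ and let $F(t)=Z(A_t)$, so that $p(s)=F(0)/F(\ell)$.
Up to a null set, a configuration in $A_t$ either avoids $S$ or has a unique point $y\in S$ with the largest first coordinate.
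In the second case, the other points form an arbitrary non-overlapping configuration in $A_{y_1}\setminus B(y)$.
Among $k$ points there are $k$ choices for the index of~$y$, which turns $\lambda^k/k!$ into $\lambda\cdot\lambda^{k-1}/(k-1)!$.
Hence
\[
  F(t)-F(0)=\lambda\int_{S\cap\{y_1<t\}}Z\bigl(A_{y_1}\setminus B(y)\bigr)\dd y
           =\lambda\int_{S\cap\{y_1<t\}}F(y_1)\,p(s_y)\dd y .
\]
Let $G(t)=\lambda\int_{S\cap\{y_1<t\}}p(s_y)\dd y$.
Both $F$ and $G$ are Lipschitz, and by Fubini's theorem the display says that $F'=FG'$ almost everywhere.
Therefore $F(0)/F(\ell)=\e^{-G(\ell)}=\Phi p(s)$.
\end{proof}

\section{Evaluating the recursion on a Poisson tree}

Throughout this section, we assume \eqref{eq:condition} and set $\theta=\sqrt{1-\delta}\le1-\delta/2$.
We call a state $(A,S)$ \emph{small} if $\lambda|S|\le\theta^2\e$.
By \eqref{eq:condition}, every state of the form $s_y$ is small.

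\subsection{The tree and its labels}

\begin{definition}[Poisson tree]\label{def:tree}
The \emph{Poisson tree} of $s=(A,S)$ has a root with state~$s$.
For each point $y$ of a Poisson process of intensity $\lambda$ on~$S$, the root has a child, which is the root of an independent Poisson tree of~$s_y$.

In \emph{round} $k\ge0$, all nodes at depth $k$ are labeled \emph{open}.
Going upward, a node at smaller depth is labeled
\begin{itemize}
  \item \emph{blocked} if it has a free child,
  \item \emph{free} if all its children are blocked, in particular if it has none, and
  \item \emph{open} otherwise.
\end{itemize}
A node is \emph{active} if it and all its ancestors are open.
We write $W_k$ for the number of active nodes at depth $k$ in round~$k$.
\end{definition}

By induction from depth $k$ upward, a node that is free or blocked in round $k$ has the same label in round $k+1$, and thus forever.

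Let $p_k^-(s)$ be the probability that the root is free in round~$k$, and let $p_k^+(s)$ be the probability that it is not blocked.
The root is open with probability $\omega_k(s)=p_k^+(s)-p_k^-(s)$.
In round $k+1$, each child of the root has the label that it gets in round $k$ of its own tree, and given the states of the children, these labels are independent.
The root is free if and only if it has no unblocked child, and it is unblocked if and only if it has no free child.
Theorem~\ref{thm:marking} therefore gives
\begin{equation}\label{eq:bounds}
  p_0^-=0,\qquad p_0^+=1,\qquad p_{k+1}^-=\Phi p_k^+,\qquad p_{k+1}^+=\Phi p_k^- .
\end{equation}

\subsection{Bounding the probability of an open root}

\begin{lemma}\label{lem:open}
For every small state $s$ and all $k\ge0$, we have $p_k^-(s)\le p(s)\le p_k^+(s)$ and $\omega_k(s)\le2\theta^k$.
\end{lemma}

\begin{proof}
The map $\Phi$ reverses order and fixes~$p$, so the first claim follows from \eqref{eq:bounds} by induction.

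For the second claim, it suffices to show that $\sqrt{p_k^+}-\sqrt{p_k^-}\le\theta^k$ on all small states.
This is clear for $k=0$.
For the step, fix a small state $s=(A,S)$ and write $\|f\|=\bigl(\lambda\int_S f(s_y)^2\dd y\bigr)^{1/2}$.
Then $\sqrt{\Phi f(s)}=g(\|\sqrt f\|)$ for $g(x)=\e^{-x^2/2}$, and $|g'|\le\e^{-1/2}$.
By \eqref{eq:bounds} and the triangle inequality,
\[
  \sqrt{p_{k+1}^+(s)}-\sqrt{p_{k+1}^-(s)}
  \le \e^{-1/2}\,\Bigl\|\sqrt{p_k^+}-\sqrt{p_k^-}\Bigr\|
  \le \e^{-1/2}\sqrt{\lambda|S|}\;\theta^k\le\theta^{k+1}. \qedhere
\]
\end{proof}

\subsection{Bounding the number of active nodes}

Let $w_k(s)$ be the expectation of $W_k$ in the Poisson tree of~$s$.
We show that the expectation of $W_k$ stays bounded even after conditioning on an open root.

\begin{lemma}\label{lem:active}
For every small state $s$ and all $k\ge0$, we have $w_k(s)\le\e^{11/\delta}\,\omega_k(s)$.
\end{lemma}

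\begin{proof}
Let $R_k=\exp\bigl(2\e\sum_{j=0}^{k-1}\theta^j\bigr)\le\e^{4\e/\delta}\le\e^{11/\delta}$.
We prove by induction that $w_k\le R_k\omega_k$ on all small states.
For $k=0$, both sides equal~$1$.

Fix a small state $s=(A,S)$ and consider round $k+1$.
If the root has a free child, then $W_{k+1}=0$.
Otherwise, $W_{k+1}$ is the sum of the values of $W_k$ in the trees of its open children.
Mark each child with its label and its value of~$W_k$, which is $0$ unless the child is open.
By Theorem~\ref{thm:marking}, the sum over the open children is independent of the number of free children.
Thus
\[
  w_{k+1}(s)=p_{k+1}^+(s)\cdot\lambda\int_S w_k(s_y)\dd y\le R_k\,m\,p_{k+1}^+(s),
  \qquad\text{where } m=\lambda\int_S\omega_k(s_y)\dd y .
\]
On the other hand, \eqref{eq:bounds} gives $p_{k+1}^-(s)=\e^{-m}p_{k+1}^+(s)$, and so
\[
  \omega_{k+1}(s)=(1-\e^{-m})\,p_{k+1}^+(s)\ge \e^{-m}\,m\,p_{k+1}^+(s).
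\]
Since $m\le2\e\theta^k$ by Lemma~\ref{lem:open}, we obtain $w_{k+1}(s)\le R_k\e^m\omega_{k+1}(s)\le R_{k+1}\omega_{k+1}(s)$.
\end{proof}

\section{The algorithm}

\subsection{Flipping the coin}

\coinLemma*

\begin{proof}
Let $s=(\V,\V)$.
Choose $y\in\V$ uniformly and run the rounds $k=0,1,\dots$ on the Poisson tree of~$s_y$ until the root is no longer open.
Return $1$ if it is free and $0$ if it is blocked.
By Lemma~\ref{lem:open}, this stops almost surely and, given~$y$, returns $1$ with probability $\lim_k p_k^-(s_y)=p(s_y)$.
As $p(s)=1/Z(\V)$, Lemma~\ref{lem:recursion} yields $\ln Z(\V)=\lambda\int_\V p(s_y)\dd y$, so the mean is as claimed.

We store only the active nodes.
To pass from round $k$ to round $k+1$, we generate the children of the $W_k$ stored nodes at depth~$k$, relabel the stored tree from the bottom up, and discard the nodes that have become inactive.
This gives the correct labels, because an inactive child of an active node is blocked forever and has no effect on its parent.
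Every active node at depth less than $k$ has an active child, so at most $(k+1)W_k$ nodes are active in round~$k$.

It remains to generate the children of a node at depth~$k$.
Let $y^{(0)}=y,y^{(1)},\dots,y^{(k)}$ be the points on its path from the root.
By Definition~\ref{def:state}, its set $S$ consists of the points $z\in\V\cap B(y^{(k)})$ such that
\begin{equation}\label{eq:tests}
  z_1<y^{(0)}_1
  \qquad\text{and, for all }1\le i\le k,\qquad
  z\notin B(y^{(i-1)})\ \text{ or }\ z_1<y^{(i)}_1 .
\end{equation}
Draw a Poisson number with mean $\lambda(4r)^d=O(1)$ by comparing a uniform number with the successive values of the distribution function, using the precomputed constant $\exp(-\lambda(4r)^d)$.
Place that many uniform \emph{candidates} in the cube $y^{(k)}+[-2r,2r]^d$ and keep those that lie in~$S$.
This takes $O(k+1)$ operations in expectation.
By Lemmas~\ref{lem:open} and~\ref{lem:active}, the expected total cost is at most a constant times
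\[
  \sum_{k\ge0}(k+1)\,\mathrm E[W_k]\le\frac{2\e^{11/\delta}}{(1-\theta)^2}\le\frac{8\e^{11/\delta}}{\delta^2}\le 8\e^{12/\delta}. \qedhere
\]
\end{proof}

\subsection{Approximating the partition function}\label{sec:approximation}

\mainTheorem*

\begin{proof}
Since $|B(y)|=2^d$, condition \eqref{eq:condition} holds.
Choose an integer $N\ge128|\V|^2/\eps^2$ of that order, flip the coin of Lemma~\ref{lem:coin} independently $N$ times, and let $L$ be $\lambda|\V|$ times the average.
Then $L$ has mean $\ln Z(\V)$.
As $\lambda\le\e/2$, its variance is at most $\lambda^2|\V|^2/(4N)\le\eps^2/256$.
By Chebyshev's inequality, $|L-\ln Z(\V)|\le\eps/4$ except with probability $1/16$.
We output $\e^L$, computed up to a factor $\e^{\pm\eps/4}$, which suffices because $1-\eps\le\e^{\pm\eps/2}\le1+\eps$.

\textbf{Runtime.}
The expected number of real operations is $O(\e^{12/\delta}N)$.
If $|\V|\ge3/2$, then $\e^{12/\delta}\le|\V|^{30/\delta}$.
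If $|\V|<3/2$, then $\lambda|\V|\le3\e/4$, so \eqref{eq:condition} also holds with $1/4$ in place of~$\delta$, and the expected number is $O(N)$.
In both cases, we can abort after $T\ge N$ operations, with $T$ as in the theorem, and by Markov's inequality this happens with probability at most $1/16$.

\textbf{Finite precision.}
Real numbers affect the flips only through two kinds of tests.
A new uniform number is compared with values of the Poisson distribution function.
A new candidate is located relative to spheres of radius $2r$ and axis-parallel hyperplanes, namely those in \eqref{eq:tests} and those bounding $\V\cap B(y^{(k)})$.
For each of the at most $T$ draws, the $O(T)$ relevant values or surfaces are determined before the draw, and the draw lands within distance $\eta<1$ of a given one with probability $O(\eta)$.
Hence, for a suitable $\eta=\Theta(T^{-2})$, all tests have margin at least $\eta$ except with probability $1/16$.

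Each point is a uniform point of $\V$ plus at most $T$ displacements from $[-2r,2r]^d$, and $\ell\le T$.
Thus $O(\log T)$ bits of each uniform number and each parameter determine all points and thresholds to within $\eta/10$.
When all margins are at least~$\eta$, a run with this precision makes the same decisions as the exact run.
Each of its operations takes time $(\log T)^{O(1)}$, as does computing the output in floating-point form.
The total failure probability is at most $3/16<1/4$.
\end{proof}

\end{document}
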